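\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{exm}{Example}
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}
\begin{frontmatter}

\title{On the Tragedy of the Commons in Parallel $M/M/1$ Servers: Exact Load Comparison and Price of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ selfish users who split their traffic among $m$ parallel heterogeneous $M/M/1$ servers. Kishor and Niyogi showed that the Nash equilibrium puts at least as much cumulative load on the fastest servers as the social optimum does. The optimum is the equilibrium of a single user, and we extend their comparison to any two divisions of the same total traffic. One division loads the fastest servers at least as heavily as a second, in every server system, if and only if the ratio of the traffic of its $k$ largest users to that of the second is nondecreasing in $k$. Majorization is not sufficient. Under a stronger user-by-user condition, the two load profiles cross at most once. We then determine the size of the effect. If the largest user has traffic share $p$, the supremum over service rates of the misplaced fraction of traffic is $\frac12(1-\frac1m)(1-p)$. Finally, we compute the worst-case Price of Anarchy for all $n,m\ge2$. Its supremum over $m$ is $n/(2\sqrt n-1)$, which closes the gap between this lower bound and the upper bound $\sqrt n$ of Ayesta, Brun and Prabhu.
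\end{abstract}

\begin{keyword}
Load balancing\sep Atomic splittable game\sep Tragedy of the commons\sep Price of anarchy\sep Stochastic orders
\end{keyword}

\end{frontmatter}

\section{Introduction}

In many distributed systems, several independent dispatchers send jobs to a common pool of servers of different speeds. Each dispatcher minimizes the response time of its own jobs and ignores the delay that it causes to the others. The usual model is a non-cooperative game on parallel $M/M/1$ queues \cite{ORS,GC}, and the predicted outcome is its Nash equilibrium (NE).

This equilibrium exhibits a Tragedy of the Commons (ToC). Kishor and Niyogi \cite[Theorem~5]{KN} proved that the equilibrium loads are at least the socially optimal loads on an initial segment of the fastest servers, and at most the optimal loads on the rest. Hence, for every $j$, the $j$ fastest servers together carry at least their optimal load. They also showed that the Price of Anarchy (PoA), the ratio of equilibrium cost to optimal cost, is unbounded when the numbers of users and servers both grow.

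The social optimum is the equilibrium that arises when one user owns all the traffic. Their theorem therefore compares two particular ways of dividing the traffic among users, and three questions follow. For which pairs of divisions does such a comparison hold? How much load can selfish routing misplace? What is the largest efficiency loss for given numbers of users and servers? We answer each question exactly.

\subsection{Our Contribution}

Let $\phi$ and $\phi'$ be nonincreasing vectors of user traffic with the same total $\Phi$, and let $S_k$ and $S'_k$ be the sums of their first $k$ entries. Our results are the following.

\begin{itemize}
\item[$\triangleright$] The NE for $\phi'$ puts at least as much cumulative load on the fastest servers as the NE for $\phi$, in every server system, if and only if $S'_k/S_k$ is nondecreasing in $k$. The same condition governs the system cost (Theorem~\ref{thm:main}).

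\item[$\triangleright$] Suppose that the users who lose traffic from $\phi$ to $\phi'$ are the largest ones, and that a larger user loses at least as large a fraction. Then the two load profiles cross at most once (Theorem~\ref{thm:cross}). The main theorem of \cite{KN} is the case $\phi=(\Phi,0,\dots,0)$ of these two results.

\item[$\triangleright$] For every $\phi$ and $m\ge2$, the supremum over service rates of the load in excess of the optimum is $\frac12(1-\frac1m)(\Phi-\phi_1)$ (Theorem~\ref{thm:size}).

\item[$\triangleright$] We find the worst-case PoA for all $n,m\ge2$ (Theorem~\ref{thm:poa}). It is of order $\min\{m,\sqrt n\}$, and its supremum over $m$ is $n/(2\sqrt n-1)$ (Corollary~\ref{cor:poa}).
\end{itemize}

All proofs allow a server-dependent holding cost $c_j$. In that case $m$ is replaced in the last two items by $\sum_jc_j/\min_jc_j$.

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} sets up the model. Section~\ref{sec:char} describes the equilibrium. Section~\ref{sec:toc} compares two equilibria, Section~\ref{sec:poa} measures the inefficiency, and Section~\ref{sec:con} lists open problems.

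\section{Related Work}\label{sec:rel}

The overloading of fast servers goes back to Bell and Stidham \cite{BS}, who treated the nonatomic case in which each job chooses its own server. In that case the worst-case PoA equals the number of servers, as shown by Haviv and Roughgarden \cite{HR} and by Wu and Starobinski \cite{WS}. For finitely many users, Orda, Rom and Shimkin \cite{ORS} established the uniqueness and the nested structure of the NE on parallel links. The load comparison in \cite{KN} is with the optimum only, and gives no upper bound on the excess load.

The closest quantitative work is that of Ayesta, Brun and Prabhu \cite{ABP}, who studied the present game with holding costs. They proved that, for fixed total traffic, the equilibrium cost is largest when all users have equal traffic. They deduced that the PoA with $n$ users lies between $n/(2\sqrt n-1)$ and $\sqrt n$. Brun and Prabhu \cite{BP} extended the first result to other cost functions, and Doncel \emph{et al.} \cite{DABP} determined the worst case for two classes of servers. The reduction to equal traffic in our Theorem~\ref{thm:poa} is due to \cite{ABP}. Our extremal systems, with one fast server and the others on the verge of being used, are of the kind found in \cite{HR,ABP,DABP}. What we add there is the matching upper bound for arbitrary service rates.

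Another line of research concerns coalitions. On parallel links with convex delays, forming coalitions out of nonatomic users does not increase the social cost \cite{HTW}, and the cost falls as a single coalition grows \cite{Wan}. Huang \cite{Huang} showed that collusion among atomic users is beneficial for affine delays on well-designed networks, and can be harmful if either assumption is dropped. These results concern costs and do not order the loads of $M/M/1$ servers. The order that does so is known in probability as the reversed hazard rate order \cite{SS}.

\section{Preliminaries}\label{sec:pre}

\subsection{Distributed Model}

A \emph{server system} consists of servers $j\in[m]$ with service rates $\mu_j>0$ and holding costs $c_j>0$. We call $r_j=\mu_j/c_j$ the speed of server $j$ and index the servers so that $r_1\ge\dots\ge r_m$. A \emph{traffic vector} is a vector $\phi_1\ge\dots\ge\phi_n\ge0$ with total $\Phi>0$. Zero entries let us compare games with different numbers of users. We always assume $\Phi<\sum_j\mu_j$.

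User $i$ chooses loads $y_{ij}\ge0$ with $\sum_jy_{ij}=\phi_i$. A profile is feasible if $\lambda_j=\sum_iy_{ij}<\mu_j$ for all $j$. The cost of user $i$ and the system cost are
\[
J_i=\sum_{j=1}^m\frac{c_jy_{ij}}{\mu_j-\lambda_j},\qquad
C=\sum_{j=1}^m\frac{c_j\lambda_j}{\mu_j-\lambda_j}.
\]
An NE is a feasible profile at which no user can lower its cost by a feasible unilateral change. The game has exactly one NE (\cite{ORS}; see also \cite{ABP}). For $c_j\equiv1$, the ratio $J_i/\phi_i$ is the mean response time of user $i$, and we recover the game of \cite{KN}.

\subsection{Centralized Model}

The social optimum minimizes $C$. It is the NE for the traffic vector $(\Phi,0,\dots,0)$, and we mark its quantities with a superscript $s$.

We use two invariances. Multiplying all service rates and all traffic by a constant scales the loads and leaves the costs unchanged. Multiplying all holding costs by a constant changes neither the loads nor the cost ratios.

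\section{Characterization of the Equilibrium}\label{sec:char}

At the NE, put $d_j=(\mu_j-\lambda_j)/c_j$ and $w_j=1/d_j$. Thus $w_j$ is the cost of one job at server $j$. Write $[x]_+=\max\{x,0\}$. The first lemma is standard; compare \cite{ORS} and \cite[Lemma~3]{KN}.

\begin{lemma}\label{lem:kkt}
There are multipliers $\alpha_1\ge\dots\ge\alpha_n\ge0$, with $\alpha_i=0$ when $\phi_i=0$, such that
\begin{equation}\label{eq:y}
y_{ij}=c_jd_j^2[\alpha_i-w_j]_+ .
\end{equation}
Conversely, a feasible profile of this form is the NE. With
\[
G(t)=\sum_{i=1}^n[\alpha_i-t]_+,\qquad H(t)=\sum_{j=1}^mc_jd_j^2[t-w_j]_+,
\]
we have $\phi_i=H(\alpha_i)$, $w_1\le\dots\le w_m$, and
\begin{equation}\label{eq:r}
r_j=\frac1{w_j}+\frac{G(w_j)}{w_j^2}.
\end{equation}
\end{lemma}

\begin{proof}
The cost $J_i$ is convex in the loads of user $i$, and $\partial J_i/\partial y_{ij}=w_j+y_{ij}/(c_jd_j^2)$. So \eqref{eq:y} is the Karush--Kuhn--Tucker condition, which is necessary and sufficient. Summing it over $j$ gives $\phi_i=H(\alpha_i)$. Summing it over $i$ and using $\lambda_j=c_j(r_j-d_j)$ gives \eqref{eq:r}. The $w_j$ are ordered because $1/t+G(t)/t^2$ is strictly decreasing. The $\alpha_i$ are ordered because $H$ is strictly increasing where it is positive.
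\end{proof}

The next lemma links the largest users to the fastest servers. Let $N(t)=|\{i:\alpha_i>t\}|$ and
\[
S_k=\sum_{i\le k}\phi_i,\qquad \Lambda_j=\sum_{l\le j}\lambda_l,\qquad
D_j=\sum_{l\le j}c_ld_l,\qquad Q_j=\sum_{l\le j}c_ld_l^2 .
\]

\begin{lemma}\label{lem:prefix}
Let $1\le j<m$ and $w_j\le t\le w_{j+1}$. Then $H(t)=Q_jt-D_j$, and for every $k\in[n]$,
\[
S_k\le kH(t)+Q_jG(t)+\Phi-\Lambda_j ,
\]
with equality if $k=N(t)$.
\end{lemma}

\begin{proof}
The formula for $H(t)$ is immediate. By \eqref{eq:y}, user $i$ sends at most $H(t)+Q_j[\alpha_i-t]_+$ to the first $j$ servers, with equality if $\alpha_i\ge t$. The first $k$ users send at most $\Phi-\Lambda_j$ to the other servers. If $k=N(t)$, they send exactly this amount, since no user with $\alpha_i\le t$ uses those servers. Adding the bounds proves the lemma.
\end{proof}

\section{Comparison of Distributed Allocations: Tragedy of the Commons}\label{sec:toc}

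Let $\phi$ and $\phi'$ be traffic vectors of length $n$ with the same total, routed on the same servers. A prime always marks a quantity of the NE for $\phi'$, and never a derivative. Server $j$ \emph{gains} if $\lambda'_j>\lambda_j$ and \emph{loses} if $\lambda'_j<\lambda_j$. Put
\[
V_j=\Lambda'_j-\Lambda_j=D_j-D'_j,\qquad\text{so that } V_0=V_m=0 .
\]

\begin{defn}[Concentration order]
We write $\phi\succeq\phi'$ if $S'_k/S_k$ is nondecreasing in $k\in[n]$.
\end{defn}

Since $S'_n=S_n$, this relation implies majorization, that is, $S'_k\le S_k$ for all $k$.

\subsection{Cumulative Loads}

Let $E=G'-G$. This function is continuous and piecewise linear, and it vanishes for large $t$. Since the right side of \eqref{eq:r} is strictly decreasing in $w_j$, we have two sign rules:
\begin{enumerate}[label=(R\arabic*)]
\item $\lambda'_l-\lambda_l$ has the sign of $E(w_l)$;
\item if $t>0$ and $E(t)=0$, then $w_l-t$ and $w'_l-t$ have the same sign for every $l$.
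\end{enumerate}

\begin{lemma}\label{lem:up}
Suppose that server $j_1$ loses and server $j_2>j_1$ gains. Then there are $0<a<b$ and an index $j$ with $j_1\le j<j_2$ such that
\begin{enumerate}[label=(\roman*)]
\item $E(a)=E(b)=0$, and $E>0$ on $(a,b)$;
\item $w_j\le a<w_{j+1}$ and $w'_j\le a<w'_{j+1}$, and $H(a),H'(a)>0$;
\item the numbers $k=N(a)$, $k'=N'(a)$ and $\rho=H'(a)/H(a)$ satisfy $1\le k'<k$ and $\phi'_i<\rho\phi_i$ for $k'<i\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (R1), $E(w_{j_1})<0<E(w_{j_2})$. Let $(a,b)$ be the component of $\{E>0\}$ that contains $w_{j_2}$, so that $a>w_{j_1}$. Let $j$ be the number of servers with $w_l\le a$. Then (i) holds, and (ii) follows from (R2).

Just to the right of $a$, the slope of $E$ is $k-k'$, so $k>k'$. Since $G'\ge E>0$ on $(a,b)$, we have $k'\ge1$. For $k'<i\le k$ we have $\alpha'_i\le a<\alpha_i$. Hence $\phi'_i\le H'(a)=\rho H(a)<\rho\phi_i$.
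\end{proof}

\begin{thm}\label{thm:main}
For traffic vectors $\phi$ and $\phi'$ with the same total, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\phi\succeq\phi'$.
\item In every server system, $\sum_{l\le j}\lambda'_l\ge\sum_{l\le j}\lambda_l$ for all $j$.
\item In every server system, $C'\ge C$.
\end{enumerate}
If (i) fails, then (ii) and (iii) both fail in a system with unit holding costs and three distinct service rates.
\end{thm}

\begin{proof}
\emph{(i) implies (ii).} Suppose that $\min_lV_l<0$, and let $j_1$ be the first index attaining the minimum. Then server $j_1$ loses. Since $V_m=0$, some later server gains; let $j_2$ be the first one. Take $a,j,k,k',\rho$ from Lemma~\ref{lem:up}. No server strictly between $j_1$ and $j_2$ gains, so $V_j<0$.

By Lemma~\ref{lem:up}(iii), $S'_k/S_k$ is an average, with positive weights, of $S'_{k'}/S_{k'}$ and a ratio smaller than $\rho$. By (i), this average is at least $S'_{k'}/S_{k'}$. Therefore $S'_{k'}<\rho S_{k'}$. Together with majorization, this gives
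\begin{equation}\label{eq:sigma}
S'_{k'}\le\sigma S_{k'},\qquad \sigma=\min\{\rho,1\}.
\end{equation}
On the other hand, $H'(a)\ge\sigma H(a)$. Also, $V_j<0$ gives $D'_j>D_j$ and $\Phi-\Lambda'_j>\Phi-\Lambda_j\ge0$. In particular,
\[
Q'_ja=H'(a)+D'_j\ge\sigma\bigl(H(a)+D_j\bigr)=\sigma Q_ja .
\]
We apply Lemma~\ref{lem:prefix} at $t=a$ to both equilibria and use $G'(a)=G(a)$:
\begin{align*}
S'_{k'}&=k'H'(a)+Q'_jG(a)+\Phi-\Lambda'_j\\
&>\sigma\bigl(k'H(a)+Q_jG(a)+\Phi-\Lambda_j\bigr)\ge\sigma S_{k'} .
\end{align*}
This contradicts \eqref{eq:sigma}.

\medskip\noindent
\emph{(ii) implies (iii).} Let $1,\dots,m_0$ be the servers used under $\phi$, namely those with $w_j<\alpha_1$. By (ii), no other server is used under $\phi'$, and $V_{m_0}=0$. By \eqref{eq:r}, the marginal system cost at $\lambda$ is
\[
g_j=\partial C/\partial\lambda_j=r_jw_j^2=w_j+G(w_j).
\]
The function $t+G(t)$ is nonincreasing for $t\le\alpha_1$, so $g_1\ge\dots\ge g_{m_0}$. Convexity of $C$ and summation by parts give
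\[
C'-C\ge\sum_{j\le m_0}g_j(\lambda'_j-\lambda_j)=\sum_{j<m_0}(g_j-g_{j+1})V_j\ge0 .
\]

\medskip\noindent
\emph{If (i) fails, so do (ii) and (iii).} We use one very fast server, which makes the multipliers almost proportional to the traffic, and two large classes of slow servers.

\emph{Step 1: the slow rates.} Since (i) fails, there are $k<n$ and $\tau>0$ with $\tau S'_k>S_k$ and $\tau S'_{k+1}<S_{k+1}$. In particular, $\tau\phi'_{k+1}<\phi_{k+1}$. For $x\in\mathbb R_+^n$ put $G_x(t)=\sum_i[x_i-t]_+$. Then
\begin{align*}
G_{\tau\phi'}(t)&=\tau S'_{k+1}-(k+1)t<S_{k+1}-(k+1)t\le G_\phi(t)&&\text{at }t=\tau\phi'_{k+1},\\
G_{\tau\phi'}(t)&\ge\tau S'_k-kt>S_k-kt=G_\phi(t)&&\text{at }t=\phi_{k+1}.
\end{align*}
By continuity, there are $0<t_1<t_2$ with $G_{\tau\phi'}(t_1)<G_\phi(t_1)$ and $G_{\tau\phi'}(t_2)>G_\phi(t_2)$. For $v=1,2$ put $\nu_v=1/t_v+G_\phi(t_v)/t_v^2$, so that $\nu_1>\nu_2$. Let $\delta_v(x)$ be the unique solution $\delta\in(0,\nu_v]$ of
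\[
\delta+\delta^2G_x(1/\delta)=\nu_v .
\]
It is continuous in $x$. By \eqref{eq:r}, it is the residual capacity of a server with rate $\nu_v$ and unit holding cost when the multipliers are $x$. Write $e_v=\delta_v(\phi)=1/t_v$ and $e'_v=\delta_v(\tau\phi')$. The choice of $t_1$ and $t_2$ gives
\[
e'_1>e_1,\qquad e'_2<e_2 .
\]

Put $\eta_v=1/|e'_v-e_v|$ and $F(x)=\eta_1\delta_1(x)+\eta_2\delta_2(x)$. Then $F(\tau\phi')=F(\phi)<F(0)$. For $x\ne0$, the function $\xi\mapsto F(\xi x)$ is nonincreasing, and it is strictly decreasing once it is below $F(0)$. Hence the only solution of $F(\xi x)=F(\phi)$ is $\xi=1$ for $x=\phi$, and $\xi=\tau$ for $x=\phi'$. Note also that $F(x)\to0$ as $x_1\to\infty$.

\emph{Step 2: the system and its equilibria.} For a large integer $L$, take $m_v=\lfloor\eta_vL^3\rfloor$ servers of rate $\nu_v$ for $v=1,2$. Add one server whose rate makes the total capacity $L^4\Phi+L^3F(\phi)$. This rate is $L^4\Phi+O(L^3)$, so the added server is the fastest. All holding costs are $1$.

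Consider the NE for the traffic $L^4x$, where $x\in\{\phi,\phi'\}$. Let $\alpha$ be its multiplier vector and $d$ the residual capacity of the fast server. The residual capacities sum to
\begin{equation}\label{eq:res}
d+m_1\delta_1(\alpha)+m_2\delta_2(\alpha)=L^3F(\phi),
\end{equation}
so $d=O(L^3)$. The slow servers have total capacity $O(L^3)$. Thus a user with $x_i>0$ sends $L^4x_i-O(L^3)$ to the fast server, and \eqref{eq:y} gives
\[
\alpha=\xi_L\bigl(x+O(1/L)\bigr),\qquad \xi_L=L^4/d^2 .
\]
Suppose that $\xi_L\to\xi\in[0,\infty]$ along a subsequence. If $\xi=0$, dividing \eqref{eq:res} by $L^3$ gives $F(0)\le F(\phi)$ in the limit, which is false. So $\xi>0$, whence $d=O(L^2)$, and \eqref{eq:res} gives $F(\alpha)\to F(\phi)$. This excludes $\xi=\infty$ and shows that $F(\xi x)=F(\phi)$. Consequently $\alpha\to\phi$ for $x=\phi$, and $\alpha\to\tau\phi'$ for $x=\phi'$. In both cases $d$ is of order $L^2$.

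\emph{Step 3: the comparison.} Since $e'_2<e_2$, the slowest class carries strictly more load under $L^4\phi'$ than under $L^4\phi$ when $L$ is large. This violates the inequality in (ii). The fast server contributes $O(L^2)$ to each system cost, so
\[
\lim_{L\to\infty}\frac{C-C'}{L^3}
=\sum_{v=1}^2\eta_v\nu_v\Bigl(\frac1{e_v}-\frac1{e'_v}\Bigr)
=\frac{\nu_1}{e_1e'_1}-\frac{\nu_2}{e_2e'_2}
>\frac{\nu_1}{(e'_1)^2}-\frac{\nu_2}{(e'_2)^2}.
\]
The number $\nu_v/(e'_v)^2$ is the value of $t+G_{\tau\phi'}(t)$ at $t=1/e'_v$. This function is nonincreasing for $t\le\tau\phi'_1$. Moreover $1/e'_1<1/e'_2<\tau\phi'_1$, because $\nu_1>\nu_2$ and $e'_2<\nu_2$. So the last difference is nonnegative, and $C>C'$ for large $L$. Dividing all rates and traffic by $L^4$ gives the required system for $\phi$ and $\phi'$.
\end{proof}

\subsection{Individual Loads}

To compare the loads server by server, we need one more inequality.

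\begin{lemma}\label{lem:ratio}
If $\phi\succeq\phi'$, then $Q'_j/Q_j\le D'_j/D_j\le1$ for every $j\in[m]$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:main} gives $V_j\ge0$ for all $j$, which is the second inequality. We prove the first by induction. For $j=1$ it follows from $d'_1\le d_1$. Assume it for some $j<m$, and put $\zeta=Q'_j/Q_j\le1$ and $\theta=d'_{j+1}/d_{j+1}$.

\emph{Case 1: $\theta\le1$.} We first show that $\zeta\le\theta$. This is clear if $\theta=1$. Otherwise write $w=w_{j+1}$, $w'=w'_{j+1}$ and $r=r_{j+1}$, so that $w<w'$. Server $j+1$ gains, so $k=N'(w')\ge1$. Apply Lemma~\ref{lem:prefix} with this $k$, at $t=w'$ for $\phi'$ and at $t=w$ for $\phi$. Using $S'_k\le S_k$ and \eqref{eq:r}, we get
\[
k(Q'_jw'-Q_jw)+(k-1)V_j+Q'_jw'(rw'-1)-Q_jw(rw-1)\le0 .
\]
Since $V_j\ge0$ and $rw'-1>rw-1\ge0$, this forces $Q'_jw'\le Q_jw$, that is, $\zeta\le\theta$.

Now put $\beta=c_{j+1}d_{j+1}^2/Q_{j+1}$ and $\gamma=c_{j+1}d_{j+1}/D_{j+1}$. The $d_l$ are nonincreasing, so $\beta\le\gamma$. Therefore
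\[
\frac{Q'_{j+1}}{Q_{j+1}}=(1-\beta)\zeta+\beta\theta^2
\le(1-\beta)\zeta+\beta\theta
\le(1-\gamma)\zeta+\gamma\theta
\le\frac{D'_{j+1}}{D_{j+1}} .
\]

\emph{Case 2: $\theta>1$.} Let $\omega_l=Q_l/D_l$, which is nonincreasing in $l$. The claim for an index $l$ is equivalent to $Q_l-Q'_l-\omega_lV_l\ge0$. We have
\[
Q_{j+1}-Q'_{j+1}-\omega_{j+1}V_{j+1}=\sum_{l\le j+1}(\lambda'_l-\lambda_l)(d_l+d'_l-\omega_{j+1}).
\]
The second factors are nonincreasing in $l$. If the last of them is nonnegative, then the sum is nonnegative by summation by parts, since all $V_l\ge0$. Otherwise the last term is a product of two negative numbers. The other terms then add up to $Q_j-Q'_j-\omega_{j+1}V_j\ge Q_j-Q'_j-\omega_jV_j\ge0$.
\end{proof}

\begin{thm}\label{thm:cross}
Let $\phi$ and $\phi'$ have the same total. Suppose that, for some $i_0$ with $\phi_{i_0}>0$,
\begin{equation}\label{eq:lr}
\frac{\phi'_1}{\phi_1}\le\dots\le\frac{\phi'_{i_0}}{\phi_{i_0}}\le1,
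\qquad \phi'_i\ge\phi_i\quad\text{for }i>i_0 .
\end{equation}
Then $\phi\succeq\phi'$, and in every server system there is an index $\ell$ such that
\begin{enumerate}[label=(\roman*)]
\item $\lambda'_j\ge\lambda_j$ for $j<\ell$;
\item $\lambda'_j\le\lambda_j$ for $j\ge\ell$.
\end{enumerate}
\end{thm}

\begin{proof}
For $k\le i_0$, the ratio $S'_k/S_k$ is a running weighted average of a nondecreasing sequence, so it is nondecreasing and at most $1$. For $k\ge i_0$, the difference $S'_k-S_k$ is nondecreasing and ends at $0$. So the ratio $1-(S_k-S'_k)/S_k$ is nondecreasing there as well. Hence $\phi\succeq\phi'$.

It remains to show that no losing server precedes a gaining one. Suppose otherwise, and take $a,b,j,k,k',\rho$ from Lemma~\ref{lem:up}. By Lemma~\ref{lem:ratio},
\begin{equation}\label{eq:rho}
\rho=\frac{Q'_ja-D'_j}{Q_ja-D_j}\le\frac{Q'_j}{Q_j}\le1 .
\end{equation}
Since $\phi'_{k'+1}<\rho\phi_{k'+1}$, condition \eqref{eq:lr} gives $k'+1\le i_0$ and
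\begin{equation}\label{eq:lose}
\phi'_i<\rho\phi_i\qquad\text{for all }i\le k' .
\end{equation}

Let $\kappa=|\{i:\alpha_i\ge b\}|$ and $\kappa'=|\{i:\alpha'_i\ge b\}|$. Just to the left of $b$, the slope of $E$ is $\kappa-\kappa'$, so $\kappa<\kappa'\le k'$. Thus $I=\{\kappa+1,\dots,k'\}$ is nonempty. From $\sum_{i\le\kappa}(\alpha'_i-b)\le G'(b)=G(b)$ we obtain
\[
A':=\sum_{i\le\kappa}\alpha'_i\ \le\ A:=\sum_{i\le\kappa}\alpha_i .
\]
We compare the total load of the users in $I$ on three groups of servers.

\emph{Servers $l\le j$.} Under $\phi$ this load is $|I|H(a)+Q_j\sum_{i\in I}(\alpha_i-a)$, and under $\phi'$ it is the same expression with primes. Since $G'(a)=G(a)$,
\[
\sum_{i\in I}(\alpha'_i-a)=G(a)-(A'-\kappa a)\ge G(a)-(A-\kappa a)\ge\sum_{i\in I}(\alpha_i-a)\ge0 .
\]
By \eqref{eq:rho}, the load under $\phi'$ is at least $\rho$ times the load under $\phi$.

\emph{Servers with $a<w_l<b$.} By (R1) and (R2), such a server gains and has $a<w'_l<b$. The first $\kappa$ users send it $c_ld'_l(A'd'_l-\kappa)$ under $\phi'$. This is at most the amount $c_ld_l(Ad_l-\kappa)$ that they send it under $\phi$. Users $i>k'$ send it nothing under $\phi'$. So the users in $I$ send it at least as much under $\phi'$ as under $\phi$.

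\emph{Servers with $w_l\ge b$.} Under $\phi$, the users in $I$ send them nothing.

Adding the three comparisons and using $\rho\le1$ gives $\sum_{i\in I}\phi'_i\ge\rho\sum_{i\in I}\phi_i$. This contradicts \eqref{eq:lose}.
\end{proof}

\begin{remark}\label{rem:ends}
Condition \eqref{eq:lr} holds for $\phi=(\Phi,0,\dots,0)$ and every $\phi'$. In this case Theorems~\ref{thm:main} and~\ref{thm:cross} give \cite[Theorem~5]{KN}. It also holds for $\phi'=(\Phi/n,\dots,\Phi/n)$ and every $\phi$. In this case they give the result of \cite{ABP} that equal traffic maximizes the cost, together with the corresponding load comparisons.
\end{remark}

\begin{corollary}\label{cor:merge}
Let $\phi$ arise from $\phi'$ by merging two or more users with positive traffic into one.
\begin{enumerate}[label=(\roman*)]
\item If a largest user takes part, the merger increases neither the system cost nor any cumulative load $\Lambda_j$, in any server system.
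\item If the merged traffic is at most $\phi'_1$, there is a server system in which the merger increases both the system cost and some $\Lambda_j$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $\phi_i\le\phi'_i$ for $i\ge2$, so \eqref{eq:lr} holds with $i_0=1$. In case (ii), $S'_1/S_1=S'_n/S_n=1$ and $\phi\ne\phi'$, so $\phi\succeq\phi'$ fails. Both claims now follow from Theorem~\ref{thm:main}.
\end{proof}

The next example shows concretely that majorization is not sufficient.

\begin{exm}
Take unit holding costs, one server of rate $719400$, $19200$ servers of rate $36$, and $55200$ servers of rate $1$. Let $\phi'$ consist of one user with traffic $661800$ and $100$ users with traffic $6618$ each. Equation \eqref{eq:y} holds with multipliers $1.44$ and $0.17045$, and with residual capacities $200$, $5$ and $5/6$. The system cost is $3596+119040+11040=133676$.

Now let the small users merge, so that there are two users with traffic $661800$. Equation \eqref{eq:y} holds with $\alpha_1=\alpha_2=1$ and residual capacities $600$, $9/2$ and $1$. The slowest servers are abandoned, and the cost rises to $1198+134400=135598$.
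\end{exm}

\section{Quantifying Inefficiency: Misplaced Load and Price of Anarchy}\label{sec:poa}

We now compare a single NE with the social optimum. Fix $m\ge2$ holding costs, normalized so that the smallest is $1$, and let
\[
M=\sum_{j=1}^mc_j .
\]
In the model of \cite{KN}, $M=m$. When the service rates vary, the servers are re-indexed by speed. Both theorems of this section rest on the following reduction.

\begin{lemma}\label{lem:raise}
Raise the service rate of every server unused at the NE until its speed is $1/\alpha_1$. This leaves the NE unchanged. It increases neither $C^s$ nor the optimal load of any server used at the NE. In the new system, the numbers $q_j=\sqrt{r_j/\alpha_1}$ satisfy
\begin{equation}\label{eq:q}
0\le c_j(q_j-d_j)\le\frac{\lambda_j-y_{1j}}2,\qquad
d^s_j=q_j\,\frac{\sum_lc_ld_l}{\sum_lc_lq_l}.
\end{equation}
\end{lemma}

\begin{proof}
An unused server has $r_j=d_j\le1/\alpha_1$, and a used server has $r_j>d_j>1/\alpha_1$. So the change preserves the order of the servers. It also preserves \eqref{eq:y}, and hence the NE. Raising rates cannot increase $C^s$. Lemma~\ref{lem:kkt} for a single user gives $\lambda^s_j=c_j[r_j-\sqrt{r_j/\alpha^s}]_+$. This expression is nondecreasing in $r_j$ and $\alpha^s$, and strictly increasing in $\alpha^s$ when positive. The total load is fixed, so $\alpha^s$ does not increase. Neither do the optimal loads of the unchanged servers.

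In the new system, $w_j\le\alpha_1$ for all $j$. Put $B_j=\sum_{i\ge2}[\alpha_i-w_j]_+$. Then \eqref{eq:r} reads $r_j=d_j^2(\alpha_1+B_j)$, so $q_j=d_j\sqrt{1+B_j/\alpha_1}$. Hence
\[
0\le c_j(q_j-d_j)\le\frac{c_jd_jB_j}{2\alpha_1}\le\frac{c_jd_j^2B_j}2=\frac{\lambda_j-y_{1j}}2 .
\]
The values $d_j^s$ in \eqref{eq:q} satisfy $0<d_j^s\le q_j\le r_j$ and $\sum_jc_jd_j^s=\sum_jc_jd_j$, so they define a feasible allocation. Its marginal costs $r_j/(d_j^s)^2$ are all equal, so it is optimal.
\end{proof}

Define the \emph{misplaced load} as $\Delta=\sum_j[\lambda_j-\lambda^s_j]_+$. It is the least amount of traffic that must be rerouted to turn the NE into the optimum. By Remark~\ref{rem:ends}, $\Delta=\max_j(\Lambda_j-\Lambda^s_j)$.

\begin{thm}\label{thm:size}
For every traffic vector $\phi$, all service rates and every $j\in[m]$,
\[
0\le\sum_{l\le j}\lambda_l-\sum_{l\le j}\lambda^s_l\le\frac12\Bigl(1-\frac1M\Bigr)(\Phi-\phi_1).
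\]
For every $\phi$ and all holding costs, the right side is the supremum of $\Delta$ over the service rates.
\end{thm}

\begin{proof}
The lower bound is contained in Remark~\ref{rem:ends}. Beyond the last server used at the NE, $\Lambda_j-\Lambda^s_j$ is nonincreasing. So we may assume that server $j$ is used, and we may pass to the system of Lemma~\ref{lem:raise}.

Put $P_j=\sum_{l\le j}c_lq_l$ and $Z_j=P_j-D_j$. By \eqref{eq:q}, $0\le Z_j\le Z_m\le(\Phi-\phi_1)/2$, and
\begin{equation}\label{eq:excess}
\Lambda_j-\Lambda^s_j=\frac{D_m}{P_m}P_j-D_j=Z_j-Z_m\frac{P_j}{P_m}\le Z_m\Bigl(1-\frac{P_j}{P_m}\Bigr).
\end{equation}
The $q_l$ are nonincreasing, so $P_j\ge q_1$ and $P_m\le Mq_1$. The upper bound follows.

For sharpness, give a server of holding cost $1$ the rate $L+\Phi$. Put $\alpha_i=(L+\phi_i)/L^2$ for every user with $\phi_i>0$, and give every other server the speed $1/\alpha_1$. By Lemma~\ref{lem:kkt}, the NE sends all traffic to the first server. As $L\to\infty$,
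\[
Z_1=Z_m=L\sqrt{\frac{L+\Phi}{L+\phi_1}}-L\to\frac{\Phi-\phi_1}2 ,
\]
and $q_l/L\to1$ for every $l$. Thus $P_1/P_m\to1/M$. Since \eqref{eq:excess} is an equality for $j=1$, the bound is approached.
\end{proof}

\begin{defn}[Worst-case Price of Anarchy]
For fixed holding costs $c$, let $\PoA(n,c)$ be the supremum of $C/C^s$ over all service rates and all traffic vectors of length $n$.
\end{defn}

\begin{thm}\label{thm:poa}
For $n,m\ge2$,
\[
\PoA(n,c)=\Bigl(1-\frac{M-1}{n\,h^*}\Bigr)^{-1},
\]
where $h^*$ is the minimum of
\[
h(z)=\frac M{n+1-2z}+\frac1{z^2-n}\qquad\text{over }\ \sqrt n<z<\frac{n+1}2 .
\]
The supremum is attained by users with equal traffic who all use a single server.
\end{thm}

\begin{proof}
By Remark~\ref{rem:ends} we may assume equal traffic, and we may pass to the system of Lemma~\ref{lem:raise}. The multipliers are then equal, and after scaling they are all $1$. Write $d_j=1+u_j$ with $u_j\ge0$, and put $U=\sum_jc_ju_j>0$. By \eqref{eq:r}, $r_j=f(u_j)^2$, where
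\[
f(u)=\sqrt{(1+u)(1+nu)} .
\]
The system cost is $\sum_jc_j(r_j/d_j-1)$. So \eqref{eq:q} gives
\[
C=nU,\qquad C^s=\frac{\bigl(\sum_jc_jf(u_j)\bigr)^2}{M+U}-M .
\]

The function $f$ is strictly concave, and $f(0)=1$. Hence $z=(f(U)-1)/U$ decreases continuously from $(n+1)/2$ to $\sqrt n$ as $U$ runs over $(0,\infty)$. Since $c_j\ge1$, we have $u_j\le U$, and concavity gives $f(u_j)\ge1+zu_j$. Therefore
\begin{equation}\label{eq:chord}
\sum_jc_jf(u_j)\ge M+zU .
\end{equation}
Equality holds if $u_j=U$ on one server of holding cost $1$ and $u_j=0$ on the others. By the converse in Lemma~\ref{lem:kkt}, this is an NE for every $U>0$, with speeds $f(u_j)^2$ and traffic $U(1+U)$ per user.

Squaring $f(U)=1+zU$ gives $(z^2-n)U=n+1-2z$. Thus $M+U=(n+1-2z)h(z)$, and
\[
(M+zU)^2-M(M+U)=U\bigl(n(M+U)-(M-1)(n+1-2z)\bigr).
\]
Consequently
\begin{equation}\label{eq:ratio}
\frac{C^s}C\ge1-\frac{(M-1)(n+1-2z)}{n(M+U)}=1-\frac{M-1}{n\,h(z)},
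\end{equation}
with equality whenever \eqref{eq:chord} is an equality. The function $h$ tends to infinity at both ends of its interval, so it attains its minimum. Choosing $U$ accordingly completes the proof.
\end{proof}

\begin{corollary}\label{cor:poa}
For $n,m\ge2$,
\[
\frac15\min\{M,\sqrt n\}\le\PoA(n,c)<\min\Bigl\{M,\frac n{2\sqrt n-1}\Bigr\}.
\]
Moreover, $\PoA(n,c)\to n/(2\sqrt n-1)$ as $M\to\infty$ for fixed $n$, and $\PoA(n,c)\to M$ as $n\to\infty$ for fixed $c$.
\end{corollary}

\begin{proof}
Since $h^*>M/(\sqrt n-1)^2$,
\[
\frac1{\PoA(n,c)}>1-\Bigl(1-\frac1M\Bigr)\Bigl(1-\frac1{\sqrt n}\Bigr)^2
\ge\max\Bigl\{\frac1M,\frac{2\sqrt n-1}n\Bigr\}.
\]
For the lower bound take $U=1$, so that $z=\sqrt{2n+2}-1\le\sqrt{2n}$. The equality case of \eqref{eq:ratio} gives
\[
\frac1{\PoA(n,c)}\le\frac2{M+1}+\frac{2z}n\le\frac5{\min\{M,\sqrt n\}} .
\]
For fixed $z$, the ratio $(M-1)/(nh(z))$ tends to $(n+1-2z)/n$ as $M\to\infty$. Letting $z\downarrow\sqrt n$ gives the first limit. For the second, note that $nh(n^{3/4})\to M$ as $n\to\infty$.
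\end{proof}

\paragraph{Discussion on Theorem~\ref{thm:poa}}
One can let $M\to\infty$ either by adding servers with unit holding costs or by varying the holding costs of any fixed number $m\ge2$ of servers. In both models, the worst-case PoA with $n$ users is therefore exactly $n/(2\sqrt n-1)$. So the lower bound of \cite{ABP} is the true value, and their upper bound $\sqrt n$ exceeds it by a factor that tends to $2$. The limit $n\to\infty$ agrees with the nonatomic value in \cite{HR,WS}. The corollary also gives the rate of growth in the unboundedness result \cite[Theorem~7]{KN}.

\section{Conclusion and Future Work}\label{sec:con}

For parallel $M/M/1$ servers, the ToC is one instance of a monotone relation between the division of traffic and the equilibrium loads. We identified the order on traffic vectors that governs this relation. We also found the exact worst-case values of the misplaced load and of the PoA.

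Two problems remain open. Condition \eqref{eq:lr} is sufficient for the load profiles to cross at most once, but we have not characterized all pairs with this property. Also, Theorem~\ref{thm:size} is sharp for each traffic vector, whereas Theorem~\ref{thm:poa} takes the worst case over traffic vectors. It would be interesting to find the exact PoA for prescribed unequal traffic shares.

\end{document}
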